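# Disjoint Source Sets for Unknown Demands

Claude

*Autonomous unpublished manuscript*

We consider the problem of dividing the servers of an edge-capacitated network into $m$ disjoint groups, each of which must be able to satisfy all demands simultaneously. For undirected graphs we give a polynomial-time algorithm that chooses the groups without seeing the demands. If a demand vector can be satisfied by each of $k \ge m$ disjoint sets of servers, then each of our $m$ groups satisfies it while exceeding edge capacities by a factor of at most $1+O(m/k)$. In particular, one partition is within an absolute constant of the best partition into $m$ groups for every demand vector at once. We show that a factor of $1+\Omega(m/k)$ is unavoidable for partitions chosen in advance, for all $k \ge m \ge 2$, and that in directed graphs no finite factor is possible. For known demands in undirected graphs we obtain an $O(1/\epsilon)$-approximation to the maximum number of disjoint feasible source sets, with $(1+\epsilon)$ violation of the capacities. With exact capacities, that number is as hard to approximate as the domatic number.

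Additional Key Words and Phrases: Source Location, Oblivious Algorithms, Arborescence Packing

## 1. INTRODUCTION

Suppose an operator owns servers scattered over a capacitated network and wants to divide them into several groups, any one of which can carry the entire load. The groups might work in shifts, stand by as replacements for one another, or be leased to different customers. Such a division is made once, while the demands change from day to day. Can a single division be nearly the best one for every demand pattern that might arise?

The requirement on each group is that of *Simultaneous Source Location* (SSL), introduced by Andreev et al. [2009]. A set of sources is feasible if it can supply all demands at the same time by a single-commodity flow. Andreev et al. seek one small feasible set for given demands. They obtain an $O(\log D)$-approximation, where $D$ is the total demand, and prove matching hardness. In undirected graphs they also match the optimal number of sources at the price of a polylogarithmic stretch on the capacities. Henzinger et al. [2023] give fast and dynamic versions of this bicriteria approach. The older *Source Location* problem (SL) asks that demands be satisfiable one at a time [Arata et al. 2002; Kortsarz and Nutov 2012]. To our knowledge, packing disjoint SSL solutions has not been studied, with or without knowledge of the demands.

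Two general tools apply to it, and both lose a logarithm. First, for fixed integer demands and capacities, the feasible sets are the spanning sets of a polymatroid. Călinescu et al. [2009] pack such sets to within a factor of $(1+o(1))\ln D$, extending the work of Feige et al. [2002] on the domatic number.

Second, one can follow Andreev et al. and replace the graph by a tree that approximates all of its cuts [Räcke 2002]. The tree does not depend on the demands, which makes it the obvious candidate for our question. Such trees have been improved repeatedly (see [One Tree 2027] for recent work). However, their quality is $\Omega(\log n)$ in the worst case for graphs on $n$ vertices [Henzinger et al. 2025].

There is also a counterpart of our problem for distances. In *resource replication* one colors the points of a metric space so that every point is close to every color, and greedy methods give constant factors [Ko and Rubenstein 2005; Khuller et al. 2012]. There the clients do not interact. In SSL they compete for capacity, and each group must intersect exponentially many vertex sets.

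### 1.1 Our Contributions

We show that in undirected graphs no logarithm is needed. From the network and the number $m$ alone, we compute a partition of the servers into $m$ groups. Suppose a demand vector admits $k \ge m$ disjoint feasible sets, or even a fractional packing of value $k$. Then each of our groups satisfies it with congestion at most $1+Cm/k$, where $C$ is an absolute constant (Theorem 4.1). Our proof gives $C=33600$, which we have not tried to optimize.

The case $k=m$ says that the partition is $O(1)$-competitive against an adversary who repartitions the servers after seeing the demands. Taking $m$ proportional to $\epsilon k$ gives an $O(1/\epsilon)$-approximation for packing with congestion $1+\epsilon$.

The dependence on $m/k$ is optimal for partitions chosen in advance, and the result fails completely in directed graphs. When the demands are known, some violation of the capacities is still necessary for computational reasons. These lower bounds appear in Section 5.

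Our main tool is a coloring lemma for rooted networks (Lemma 3.2). It converts the network into a weighted collection of lists of servers and colors all the lists at once by a first-fit rule. The lists come from the arborescence packing theorem of Bang-Jensen et al. [1995], in the algorithmic form of Post and Swamy [2015]. To remove the dependence on the demands, we bound the useful output of each server by a number that depends only on the network and on $m$.

We borrow two further ideas. One is the use of minimal deficient sets, as in SL [Arata et al. 2002]. The other is the separate treatment of large items, as in knapsack-cover inequalities [Carr et al. 2000] and max-min allocation [Bansal and Sviridenko 2006].

## 2. PROBLEM STATEMENT

A network consists of an undirected graph $G=(V,E)$, nonnegative rational capacities $\mathrm{cap}(e)$, and an explicitly listed set $X$ of *servers*, each located at a vertex. A vertex may hold any number of servers. Ordinary SSL has one server at every vertex, and SSL with restricted sources has one at every permitted vertex.

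For $Y\subseteq X$ and $Q\subseteq V$, let $Y(Q)$ be the set of servers of $Y$ located in $Q$. A function on vertices is applied to a server through its location, and demands and weights are extended to sets by summation. We write $\mathrm{cap}(A,B)$ for the capacity between disjoint vertex sets, and $c(Q)=\mathrm{cap}(Q,V\setminus Q)$. Both $c(A\cap B)$ and $c(A\setminus B)$ are at most $c(A)+c(B)$.

Let $\lambda(u,a)$ be the capacity of a minimum cut between $u$ and $a$, with $\lambda(u,a)=\infty$ if $u$ is located at $a$. In another graph $H$ we write $c_H$ and $\lambda_H$.

Given demands $d:V\to\mathbb R_{\ge0}$, a set $S\subseteq X$ is *$\beta$-feasible* if its locations, acting as sources, can simultaneously deliver $d(v)$ to every $v$ using at most $\beta\,\mathrm{cap}(e)$ on each edge $e$. By the Max-Flow/Min-Cut Theorem, this holds exactly when

$$d(Q)\le\beta\,c(Q)\qquad\text{for every } Q\subseteq V \text{ with } S(Q)=\emptyset. \tag{1}$$

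The least such $\beta \ge 0$ is the *congestion* of $S$, and *feasible* means $1$-feasible.

*Definition 2.1.* A demand vector $d$ is *$k$-fold* if there is a probability distribution on its feasible sets that includes each server with probability at most $1/k$.

If $d$ has $k$ disjoint feasible sets, then choosing one uniformly shows that $d$ is $k$-fold.

We view a partition of $X$ into $m$ groups as a coloring. A vertex set $Q$ *misses a color* if some color appears on no server in $Q$. By (1), our task is to bound $d(Q)/c(Q)$ for all such sets.

## 3. COLORING A ROOTED NETWORK

### 3.1 A First-Fit Algorithm

We use the following known result.

THEOREM 3.1 ([Bang-Jensen et al. 1995; Post and Swamy 2015]). *Consider a digraph with nonnegative integer capacities and a root $t$, in which every other vertex has in-capacity at least its out-capacity. One can find in polynomial time a weighted family of out-arborescences rooted at $t$, not necessarily spanning, with two properties. The total weight of those using an arc is at most its capacity. The total weight of those containing a vertex $v\ne t$ is at least the value of a maximum flow from $t$ to $v$.*

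LEMMA 3.2. *Let $H$ be an undirected graph with rational capacities and a root $t$. Let $Y$ be a set of servers at vertices other than $t$, let $y(u)=\lambda_H(u,t)$, and let $m\ge1$. In time polynomial in the input size and $m$, we can color some of the servers with $m$ colors, leaving a set $R\subseteq Y$ uncolored, so that every vertex set $Q$ with $t\notin Q$ satisfies:*

(a) $y(Y(Q))\le 2\,y(R(Q))+24m\,c_H(Q)$;

(b) *if $Q$ misses a color, then* $y(Y(Q))\le 24m\,c_H(Q)$.

PROOF. Scale the capacities to integers, replace each edge by two opposite arcs, apply Theorem 3.1, and scale back. Ignoring directions, we obtain trees $\tau$ containing $t$, with weights $w_\tau$. The trees through an edge have total weight at most twice its capacity. The trees through a vertex $v$ have total weight at least $\lambda_H(v,t)$.

Assign each server $u$ to trees through its location whose total weight is exactly $y(u)$. This requires splitting at most one tree per server into two copies, which share its weight and inherit its earlier assignments. List the servers assigned to $\tau$ in the order in which a depth-first traversal from $t$ first reaches them, breaking ties arbitrarily.

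Let $\ell=4m$. Suppose the list of $\tau$ has positions $1,\dots,p$. For each $i=2-\ell,\dots,p$, the servers whose positions lie in $[i,i+\ell-1]$ form a *window* of weight $w_\tau/\ell$. Each position lies in exactly $\ell$ windows, so the windows containing $u$ have total weight $y(u)$. We color the servers as in Figure 1.

> **Algorithm First-Fit**
>
> For each $u\in Y$, in any order:
>
> (1) Call a window *open* for color $j$ if none of its servers has color $j$ yet.
>
> (2) If for some $j$ the windows that contain $u$ and are open for $j$ have total weight at least $y(u)/2$, give $u$ one such color $j$. We say that $u$ *claims* these windows.
>
> (3) Otherwise put $u$ in $R$.

Fig. 1. Coloring the servers of a rooted network

Fix $Q$ with $t\notin Q$. A *run* is a maximal sequence of consecutive servers in a list that are all located in $Q$. The traversal of $\tau$ must enter $Q$ before the first run, and again between any two runs. It enters $Q$ exactly once for each edge of $\tau$ that crosses the cut. Hence the number of runs, counted with the weights $w_\tau$, is at most $2c_H(Q)$.

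Call a window *inner* if it has $\ell$ servers and all of them lie in $Q$. Let $I$ be the total weight of the inner windows. Let $N$ be the sum, over all other windows, of the weight of the window times its number of servers in $Q$. Then

$$y(Y(Q))=\ell I+N .$$

A run of length $q$ in $\tau$ contributes $w_\tau q$ to the left side and $w_\tau\max\{0,q-\ell+1\}$ to $\ell I$. It therefore contributes at most $w_\tau\ell$ to $N$, and so

$$N\le 2\ell\,c_H(Q)=8m\,c_H(Q). \tag{2}$$

Write $N=N_{\mathrm{col}}+N_R$, according to whether the server being counted is colored or belongs to $R$. A window is claimed only by its own members, and at most once for each color. Each colored server $u$ claims weight at least $y(u)/2$. Thus

$$y(Y(Q))-y(R(Q))\le 2(mI+N_{\mathrm{col}})=\tfrac12\bigl(y(Y(Q))-N\bigr)+2N_{\mathrm{col}},$$

which rearranges to

$$y(Y(Q))\le 2\,y(R(Q))+4N_{\mathrm{col}}-N. \tag{3}$$

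Since $4N_{\mathrm{col}}-N\le3N$, part (a) follows from (2).

Now suppose $Q$ misses color $j$. Each $u\in R(Q)$ was refused this color, so the windows containing both $u$ and a server of color $j$ have weight at least $y(u)/2$. None of these windows is inner. Therefore $y(R(Q))\le2N_R$, and (3) gives $y(Y(Q))\le3N$. Part (b) follows from (2). □

### 3.2 Known Demands

The lemma already gives a useful partition when $d$ is known. Define

$$f_d(v)=\min\{\,d(A)+c(A): v\in A\subseteq V\,\},$$

the largest amount of demand that a lone source at $v$ can serve.

LEMMA 3.3. *If $d$ is $k$-fold, then $k\,(d(Q)-c(Q))\le f_d(X(Q))$ for every $Q\subseteq V$.*

PROOF. Let $O$ be feasible. For each $u\in O(Q)$ choose a set $A_u$ attaining $f_d(u)$. The set $Q'=Q\setminus\bigcup_u A_u$ contains no server of $O$, so $d(Q')\le c(Q')$. Hence

$$d(Q)\le c(Q')+\sum_{u\in O(Q)}d(A_u)\le c(Q)+\sum_{u\in O(Q)}\bigl(c(A_u)+d(A_u)\bigr)=c(Q)+f_d(O(Q)).$$

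Now take expectations over the distribution of Definition 2.1. □

PROPOSITION 3.4. *Given a rational $k$-fold demand vector and a positive integer $m<k/24$, we can partition $X$ in polynomial time into $m$ sets, each of congestion at most $(k+24m)/(k-24m)$.*

PROOF. Form $H$ by joining every $v$ to a new root by an edge of capacity $d(v)$. Then $c_H(Q)=d(Q)+c(Q)$ and $y=f_d$. Apply Lemma 3.2 and color $R$ arbitrarily. If $Q$ misses a color, Lemma 3.3 gives $k(d(Q)-c(Q))\le24m(d(Q)+c(Q))$, and the claim follows from (1). □

This partition depends on $d$, and it gives up a constant fraction of the groups. We next remove both restrictions.

## 4. PARTITIONING WITHOUT KNOWING THE DEMANDS

THEOREM 4.1. *Let $C=33600$. Given an undirected network and an integer $1\le m\le|X|$, we can compute in polynomial time a partition of $X$ into $m$ sets with the following property. For every $k\ge m$ and every $k$-fold demand vector, each of the $m$ sets is $(1+Cm/k)$-feasible.*

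We first replace $f_d$ by an upper bound that does not involve $d$ (Lemma 4.2). We then cut off clusters whose boundaries are small compared with this bound, and color each cluster separately (Lemma 4.3). The clusters together serve as the root for the rest of the graph.

### 4.1 The Share of a Vertex

A *core* of a vertex $a$ is a set of the form $\{u\in X:\lambda(u,a)\ge\theta\}$ with $0<\theta\le\infty$. The smallest core consists of the servers located at $a$. We define the *share* of $a$ to be

$$s(a)=\min_{B,\,W}\Bigl\{\,c(W)+\frac1{m-|B|}\sum_{u\in X(W)\setminus B}\lambda(u,a)\Bigr\}, \tag{4}$$

where $B$ ranges over the cores of $a$ with $|B|<m$, and $W$ ranges over the vertex sets containing $a$. If $a$ holds at least $m$ servers, there is no such core and we set $s(a)=\infty$. Otherwise $s(a)$ is finite.

The share bounds the flow that the weakest of $m$ disjoint groups can send to $a$. Indeed, at least $m-|B|$ of the groups avoid $B$, and these must divide the other servers among themselves.

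We can compute $s(a)$ with one minimum cut for each of the at most $|X|+1$ cores. For a given $B$, join each server $u\notin B$ to a new sink with capacity $\lambda(u,a)/(m-|B|)$, and separate $a$ from that sink.

LEMMA 4.2. *If $d$ is $k$-fold with $k\ge m$, then $f_d(a)\le2s(a)$ for every vertex $a$.*

PROOF. Fix $B$ and $W$ as in (4), and put $\gamma=f_d(a)/2-c(W)$. We must show that

$$\sum_{u\in X(W)\setminus B}\lambda(u,a)\ge(m-|B|)\,\gamma,$$

and we may assume $\gamma>0$.

Let $O$ be a feasible set disjoint from $B$. No server of $O$ is located at $a$. For each $u\in O(W)$, let $A_u$ be the side containing $a$ of a minimum cut between $u$ and $a$. Then $W'=W\cap\bigcap_u A_u$ contains $a$ and no server of $O$, so

$$f_d(a)\le d(W')+c(W')\le2c(W')\le2\Bigl(c(W)+\sum_{u\in O(W)}\lambda(u,a)\Bigr).$$

Consequently every feasible set $O$ satisfies

$$\sum_{u\in O(W)\setminus B}\lambda(u,a)\ge(1-|O\cap B|)\,\gamma ,$$

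since the right side is nonpositive when $O$ meets $B$. Take expectations, using $\Pr[u\in O]\le1/k\le1/m$ on both sides, and multiply by $m$. □

### 4.2 Coloring a Cluster

Let $r(v)=s(v)/50$. Call a nonempty set $W\subseteq V$ *weak* if $c(W)<\max_{v\in W}r(v)$. These are the deficient sets of the SL instance with requirements $r$.

A *cluster* is an inclusion-minimal weak set $Z$. We choose a vertex $a\in Z$ maximizing $r$ and call it the *hub*, so that $c(Z)<r(a)$. For $W\subseteq Z$ we write $c_Z(W)=\mathrm{cap}(W,Z\setminus W)$.

LEMMA 4.3. *The servers of a cluster $Z$ can be colored with $m$ colors in polynomial time so that every $W\subseteq Z$ that misses a color satisfies*

$$\mathrm{cap}(W,V\setminus Z)\le2\,c_Z(W)\qquad\text{and}\qquad r(X(W))\le288\,m\,c_Z(W).$$

PROOF. If $r(a)=\infty$, then $Z=\{a\}$ by minimality, and $a$ holds at least $m$ servers. We use every color on them, and only the empty set misses a color. From now on assume that $r(a)$ is finite.

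Let $W\subseteq Z\setminus\{a\}$ be nonempty. Neither $W$ nor $Z\setminus W$ is weak. In particular,

$$c(Z)-\mathrm{cap}(W,V\setminus Z)+c_Z(W)=c(Z\setminus W)\ge r(a)>c(Z).$$

For every such $W$ we therefore have

$$\mathrm{cap}(W,V\setminus Z)\le c_Z(W)\qquad\text{and}\qquad\max_{v\in W}r(v)\le c(W)\le2c_Z(W). \tag{5}$$

Form $H$ from $G[Z]$ by doubling all capacities and joining $a$ to a new root $t$ by an edge of capacity $r(a)$. For $W\subseteq Z$, the value $c_H(W)$ is $2c_Z(W)+r(a)$ if $a\in W$, and $2c_Z(W)$ otherwise. Let $y(u)=\lambda_H(u,t)$. Every $u\in X(Z)$ satisfies

$$y(u)\ge r(u)\qquad\text{and}\qquad y(u)\ge\min\{\lambda(u,a),\,r(a)\}. \tag{6}$$

To see this, consider any $W\subseteq Z$ containing the location of $u$. If $a\in W$, then $c_H(W)\ge r(a)\ge r(u)$. If $a\notin W$, then (5) gives $c_H(W)\ge c(W)\ge\max\{r(u),\lambda(u,a)\}$.

Let $B$ be the core $\{u\in X:\lambda(u,a)\ge r(a)\}$. Since $c(Z)<r(a)$, we have $B\subseteq X(Z)$. Put $b=\min\{|B|,m\}$ and color in three steps.

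(i) Choose $B'\subseteq B$ with $|B'|=b$, and give its members distinct colors.

(ii) If $b<m$, apply Lemma 3.2 in $H$ to $X(Z)\setminus B'$, using only the other $m-b$ colors, and let $R$ be the set left uncolored. If $b=m$, let $R=X(Z)\setminus B'$.

(iii) Apply Lemma 3.2 in $H$ to $R$, using all $m$ colors. Color any remaining servers arbitrarily.

Let $W\subseteq Z$ miss color $j$. We claim that

$$a\in W\quad\Longrightarrow\quad r(a)\le2c_Z(W). \tag{7}$$

Suppose first that $j$ is the color of some $u\in B'$. Then $u$ lies in $Z\setminus W$, a set that avoids $a$. Applying (5) to this set gives

$$r(a)\le\lambda(u,a)\le c(Z\setminus W)\le2c_Z(W).$$

Otherwise $b<m$ and $B'=B$, and $j$ is one of the colors of step (ii). By (6), every $u\in X(Z)\setminus B$ has $\lambda(u,a)\le y(u)$. Using the pair $B,W$ in (4), and then Lemma 3.2(b), we obtain

$$50\,r(a)=s(a)\le c(W)+\frac{y(X(W)\setminus B)}{m-b}\le c(W)+24\,c_H(W).$$

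Here $c(W)\le c_Z(W)+c(Z)\le c_Z(W)+r(a)$. The right side is thus at most $49c_Z(W)+25r(a)$, which proves (7).

The first assertion of the lemma now follows from (5) if $a\notin W$. If $a\in W$, it follows from (7), because $\mathrm{cap}(W,V\setminus Z)\le c(Z)<r(a)$. In both cases we also have $c_H(W)\le4c_Z(W)$.

For the second assertion, each server of $B'(W)$ has $y(u)\le c_H(W)$. Lemma 3.2(a), applied to step (ii), gives

$$y(X(W)\setminus B')\le2\,y(R(W))+24(m-b)\,c_H(W),$$

and this inequality is trivial if $b=m$. Lemma 3.2(b), applied to step (iii), gives $y(R(W))\le24m\,c_H(W)$. Together with (6), these yield

$$r(X(W))\le y(X(W))\le\bigl(b+48m+24(m-b)\bigr)c_H(W)\le72m\,c_H(W)\le288m\,c_Z(W).\qquad\square$$

### 4.3 The Partitioning Algorithm

The complete algorithm is shown in Figure 2.

> **Algorithm Partition**$(G,X,m)$
>
> (1) Compute $r(v)=s(v)/50$ for every $v\in V$, and set $U=V$.
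>
> (2) While $U$ contains a weak set, find a cluster $Z\subseteq U$, color $X(Z)$ by Lemma 4.3, and remove $Z$ from $U$.
>
> (3) Form $H$ from $G[U]$ by adding a root $t$ and redirecting to $t$ every edge between $U$ and $V\setminus U$.
>
> (4) Apply Lemma 3.2 in $H$ to $X(U)$ with $m$ colors. Color any remaining servers arbitrarily.

Fig. 2. Partitioning the servers. Weak sets are always defined by cuts in the original graph.

PROOF OF THEOREM 4.1. To test whether a set $A$ contains a weak set, we compare $r(v)$ with $\min\{c(W):v\in W\subseteq A\}$ for each $v\in A$. Each comparison takes one minimum cut. To find a cluster, we start with $A=U$ and delete vertices one at a time as long as $A$ still contains a weak set. Hence the algorithm runs in polynomial time.

Let $Z_1,\dots,Z_p$ be the clusters removed, and let $U$ be the final remainder. Suppose $Q\subseteq V$ misses a color. Then $Q\cap U$ and every $Q\cap Z_i$ miss that color as well. Define

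$$\alpha=\mathrm{cap}(Q\cap U,\,V\setminus Q),\qquad\delta=\sum_{i=1}^p c_{Z_i}(Q\cap Z_i).$$

These quantities count disjoint sets of edges leaving $Q$, so $\alpha+\delta\le c(Q)$.

By Lemma 4.3, the servers of $Q$ inside the clusters have total $r$-value at most $288m\delta$. The same lemma gives

$$c(Q\cap U)\le\alpha+\sum_{i=1}^p\mathrm{cap}(Q\cap Z_i,\,V\setminus Z_i)\le\alpha+2\delta .$$

In the graph of step (3), $c_H(W)=c(W)$ for all $W\subseteq U$. Since $U$ contains no weak set, $\lambda_H(u,t)\ge r(u)$ for all $u\in X(U)$. Lemma 3.2(b) therefore gives $r(X(Q\cap U))\le24m(\alpha+2\delta)$. Adding the two contributions,

$$r(X(Q))\le336\,m\,c(Q). \tag{8}$$

So far the demands have played no part. Let $d$ be any $k$-fold demand vector with $k\ge m$. By Lemma 3.3, Lemma 4.2 and (8),

$$k\,\bigl(d(Q)-c(Q)\bigr)\le f_d(X(Q))\le100\,r(X(Q))\le33600\,m\,c(Q).$$

By (1), every color class is $(1+Cm/k)$-feasible. □

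### 4.4 Consequences

COROLLARY 4.4. *For every demand vector, the largest congestion of a group in the partition of Theorem 4.1 is at most $C+1$ times the largest congestion of a group in any other partition of $X$ into $m$ sets.*

PROOF. If all groups of the other partition are $\beta$-feasible for $d$, where $\beta>0$, then $d/\beta$ is $m$-fold. Apply the theorem with $k=m$. □

COROLLARY 4.5. *Suppose we are given an undirected network and rational demands $d\ne0$ for which the maximum number of disjoint feasible sets is $k\ge1$. In polynomial time we can find $k$ or more disjoint $(C+1)$-feasible sets. For any $0<\epsilon\le1$, we can also find at least $\epsilon k/(2C)$ disjoint $(1+\epsilon)$-feasible sets.*

PROOF. Run the algorithm for every $m\le|X|$, test the groups by maximum flow, and keep the largest $m$ for which all groups pass. For the first claim $m=k$ passes. For the second, $m=\max\{1,\lfloor\epsilon k/C\rfloor\}$ passes, since $X$ itself is feasible. □

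The theorem also applies to SL, whose solutions are the sets feasible for each of a list of single-vertex demand vectors. If an undirected SL instance has $k\ge m$ disjoint solutions, then each of our groups is a solution once the capacities are multiplied by $1+Cm/k$.

## 5. LOWER BOUNDS

### 5.1 Partitions Chosen in Advance

We first show that the congestion in Theorem 4.1 is optimal apart from the value of $C$. These bounds require no complexity assumption.

THEOREM 5.1. *For all integers $k\ge m\ge2$ there is an undirected network with the following property. For every partition of its servers into $m$ groups, some demand vector has $k$ disjoint feasible sets but forces congestion at least $1+m/(8k)$ on one of the groups. For $k=m$ there is such a network with congestion at least $2$.*

PROOF. Let $h=\lfloor m/2\rfloor$ and $q=\lceil k/h\rceil$. Since $h\ge m/3$ and $k\ge m$, we have $q\le4k/m$. Take a clique on $2q$ vertices with unit capacities and $h$ servers at each vertex. Add a vertex $z$ with $k$ servers, joined to every clique vertex by an edge of capacity $q$.

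The clique holds at most $qm$ servers, so some group has at most $q$ of them. That group has no server in some set $Q$ of $q$ clique vertices. Place demand $2q+1$ on each vertex of $Q$ and zero elsewhere. Since $c(Q)=2q^2$, the group has congestion at least $1+1/(2q)\ge1+m/(8k)$.

On the other hand, any one server in $Q$ together with any one server at $z$ is feasible. Each of the other vertices of $Q$ receives $q$ units directly from $z$, one unit from $z$ through each of the $q$ clique vertices outside $Q$, and one unit from the chosen server in $Q$. Since $Q$ holds $qh\ge k$ servers, there are $k$ disjoint pairs of this kind.

For the last claim, take a triangle with unit capacities whose vertices hold $\lceil m/2\rceil$, $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ servers. There are fewer than $2m$ servers, so some group avoids two of the vertices. Place demand $2$ on both. They hold at least $m$ servers, each of which is feasible by itself. The group that avoids them must send $4$ units across a cut of capacity $2$. □

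PROPOSITION 5.2. *For all integers $k\ge m\ge2$ there is a directed network with the following property. For every partition of its servers into $m$ groups, some demand vector has $k$ disjoint feasible sets but cannot be satisfied by one of the groups at any congestion.*

PROOF. Take $2k-1$ vertices with one server each. For every $k$ of them, add a vertex with a unit-capacity arc from each of those $k$. Some group omits at least $k$ servers. Place a unit demand on the vertex attached to $k$ of the omitted servers. Each of these servers is feasible by itself, while the group cannot reach the demand. □

### 5.2 Hardness for Known Demands

The violation of capacities in Corollary 4.5 cannot be dropped. Our reduction adapts the Set Cover gadget that Andreev et al. [2009, Lemma 3.5] credit to Swamy and Pál.

THEOREM 5.3. *Consider undirected networks on $n$ vertices with given demands.*

(a) *For any fixed $\epsilon>0$, the maximum number of disjoint feasible sets cannot be approximated within $(1-\epsilon)\ln n$ in polynomial time unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{O(\log\log n)})$.*

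(b) *For any $1\le\beta<6/5$, it is $\mathbf{NP}$-hard to distinguish instances with three disjoint feasible sets from instances without three disjoint $\beta$-feasible sets.*

PROOF. Let $\mathcal F$ be a family of sets in which each element $e$ belongs to $\Delta_e\ge1$ sets. Create a vertex for each element, a vertex for each set, and one more vertex $z$. The vertex of a set $F$ has one server and demand $|F|$. The vertex $z$ has $|\mathcal F|$ servers, and there are no other servers or demands. Join each element $e$ to every set containing it by a unit-capacity edge, and to $z$ by an edge of capacity $\Delta_e-1$.

The servers of a cover, together with one server at $z$, are feasible. Each unchosen set draws one unit from $z$ through each of its elements, and an element $e$ lies in at most $\Delta_e-1$ unchosen sets.

Conversely, suppose the sets whose servers belong to $S$ leave $e$ uncovered. Let $Q$ consist of $e$ and the sets containing it, and let $\sigma=\sum_{F\ni e}|F|$. Then $S(Q)=\emptyset$ and

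$$d(Q)=\sigma,\qquad c(Q)=(\sigma-\Delta_e)+(\Delta_e-1)=\sigma-1 .$$

Thus $S$ is infeasible. It follows that the maximum number of disjoint feasible sets equals the maximum number of disjoint covers.

For (a), let $\mathcal F$ consist of the closed neighborhoods of a graph on $N$ vertices, so that $n=2N+1$. The maximum number of disjoint covers is the domatic number. Under the stated assumption it cannot be approximated within $(1-\epsilon)\ln N$ for any fixed $\epsilon>0$ [Feige et al. 2002].

For (b), let the elements and the sets be the vertices and the edges of a cubic graph. Then $\sigma=6$ for every element, so every $\beta$-feasible set with $\beta<6/5$ yields a cover. Three disjoint covers exist exactly when the graph is $3$-edge-colorable, which is $\mathbf{NP}$-complete to decide [Holyer 1981]. □

## 6. CONCLUSIONS

The servers of any undirected network can be divided once into $m$ groups, each of which satisfies every $k$-fold demand vector, $k\ge m$, with congestion $1+O(m/k)$. This is optimal up to the constant. Neither the logarithmic loss of polymatroid packing nor that of cut-approximating trees is inherent in the problem once a small violation of the capacities is allowed.

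The best competitive ratio for $k=m$ lies between $2$ and $C+1$, and we expect it to be much closer to the former. For known demands Theorem 5.1 does not apply, and we do not know whether the factor $O(1/\epsilon)$ in Corollary 4.5 can be reduced to $O(\log(1/\epsilon))$. It would also be interesting to know whether Theorem 4.1 extends to vertex capacities, and whether the partitions for $m=2,4,8,\dots$ can be chosen to refine one another.

## REFERENCES

Andreev, K., Garrod, C., Golovin, D., Maggs, B., and Meyerson, A. 2009. Simultaneous source location. *ACM Trans. Algorithms 6,* 1.

Arata, K., Iwata, S., Makino, K., and Fujishige, S. 2002. Locating sources to meet flow demands in undirected networks. *J. Algorithms 42,* 1, 54–68.

Bang-Jensen, J., Frank, A., and Jackson, B. 1995. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math. 8,* 2, 155–178.

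Bansal, N. and Sviridenko, M. 2006. The Santa Claus problem. In *STOC '06.* 31–40.

Călinescu, G., Chekuri, C., and Vondrák, J. 2009. Disjoint bases in a polymatroid. *Random Struct. Algorithms 35,* 4, 418–430.

Carr, R. D., Fleischer, L. K., Leung, V. J., and Phillips, C. A. 2000. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA '00.* 106–115.

Feige, U., Halldórsson, M. M., Kortsarz, G., and Srinivasan, A. 2002. Approximating the domatic number. *SIAM J. Comput. 32,* 1, 172–195.

Henzinger, M., Münk, R., and Räcke, H. 2025. An improved quality hierarchical congestion approximator in near-linear time. Preprint.

Henzinger, M., Neumann, S., Räcke, H., and Schmid, S. 2023. Dynamic maintenance of monotone dynamic programs and applications. arXiv:2301.01744.

Holyer, I. 1981. The NP-completeness of edge-coloring. *SIAM J. Comput. 10,* 4, 718–720.

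Khuller, S., Saha, B., and Sarpatwar, K. K. 2012. New approximation results for resource replication problems. In *APPROX '12.*

Ko, B.-J. and Rubenstein, D. 2005. Distributed self-stabilizing placement of replicated resources in emerging networks. *IEEE/ACM Trans. Netw. 13,* 3.

Kortsarz, G. and Nutov, Z. 2012. Approximating source location and star survivable network problems. arXiv:1210.4728.

[One Tree] 2027. One tree for all cuts: Tight bounds and polynomial-time constructions. arXiv:2612.47002.

Post, I. and Swamy, C. 2015. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *SODA '15.* 512–531.

Räcke, H. 2002. Minimizing congestion in general networks. In *FOCS '02.* 43–52.
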